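# Loss of synchrony in electrically coupled resonate-and-fire neurons with at most three neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of electrical coupling on synchrony is usually judged from a pair of cells. In the resonate-and-fire model the reset gives the interaction function two different slopes at zero phase difference, and a pair synchronizes when their sum is positive. We ask how far this criterion extends to sparse networks of identical cells with symmetric, but otherwise arbitrary, positive conductances. If one slope is negative, however small, we construct a finite network of maximum degree three in which synchrony is unstable. Degree three is optimal: if the negative slope is at most one third of the positive one in magnitude, synchrony is stable on every path and ring. If neither slope is negative, it is stable on every connected network. These results hold for the phase model, and for the hard-reset model itself under sufficiently weak subthreshold coupling (no transmitted spike). For a small negative slope, the instability is a phase front that travels back and forth and grows on each pass. The networks that carry it are very large and have widely spread conductances.

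## 1 Introduction

Gap junctions tend to equalize the voltages of the neurons they connect, but their effect on spike timing depends on the intrinsic dynamics of the cells. For weak coupling this dependence is summarized by the *interaction function* $H$. Chartrand, Goldman and Lewis [1] computed $H$ for resonate-and-fire neurons and found that subthreshold coupling synchronizes a symmetric pair in nearly all of the spiking regime they examined. Their measure of synchrony is the slope at the origin of the odd part of $H$, and they expect conclusions from small networks to carry over to larger ones in many cases. Pairs play the same role in studies of other hybrid neurons [2, 3, 4].

The reset complicates the step from pairs to networks, because it gives $H$ a corner at the origin. Small perturbations then obey a piecewise-linear equation whose coefficients depend on the firing order. This difficulty is known from pulse-coupled oscillators. Goel and Ermentrout [5] showed that unequal slopes at the two ends of a phase response curve make the stability of all-to-all synchrony depend on the number of cells. Timme and Wolf [6] treated general graphs and proved stability for inhibitory coupling, where all the order-dependent matrices are nonnegative. They also pointed out that eigenvalues alone need not decide stability. Further methods for nonsmooth oscillator networks are reviewed in [7].

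The instability in [5] needs many inputs, since a small destabilizing slope must be summed over many neighbors before it outweighs a large stabilizing one. It is therefore natural to expect that a small negative slope is harmless when every cell has few neighbors. We show that this expectation fails already for three neighbors, even in a range where no perturbation with a fixed firing order can grow. Limiting the degree to three thus allows no relaxation at all of the condition needed for stability on arbitrary networks.

The paper is organized as follows. Section 2 describes the model and states the result. Section 3 reduces the problem to a piecewise-linear system, and Section 4 treats the stable cases. Section 5 constructs a growing front in an auxiliary chain, and Section 6 realizes that chain with cells of degree at most three. Three technical proofs are given in the Appendix.

## 2 Resonate-and-fire model

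### 2.1 Networks and the interaction function

A *network* is a finite connected graph with weights $k_{ij}=k_{ji}>0$ on its edges. Following [1], the cells obey

$$\dot v_i=-\lambda(v_i-v_{eq})-w_i+\alpha\sum_jk_{ij}(v_j-v_i),\qquad \dot w_i=(v_i-v_{eq})-\lambda w_i, \tag{2.1}$$

with $\lambda>0$ and coupling scale $\alpha>0$. When $v_i$ crosses $0$ from below, the cell is reset to $(v_R,w_R)$. This is the hard-reset model of [1] with spike magnitude $M=0$. We assume that an isolated cell has a *regular* spiking cycle, meaning that $v_R\neq0$ and the cycle meets the line $v=0$ only transversally.

Let $T$ be the period and $\bar v$ the periodic voltage. The phase response curve is $Z(t)=e^{-\lambda(T-t)}\cos(T-t)/\bar v'(T^-)$, and the phase model is

$$\dot\theta_i=1+\alpha\sum_jk_{ij}H(\theta_j-\theta_i),\qquad H(\phi)=\frac1T\int_0^TZ(t)\,[\bar v(t+\phi)-\bar v(t)]\,dt. \tag{2.2}$$

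For small $\phi>0$ the voltage jump enters the integral just before $T$, and for small $\phi<0$ it enters just after $0$. The one-sided slopes $p=H'(0^+)$ and $q=H'(0^-)$ are therefore given by

$$Tp=\int_0^TZ\bar v'\,dt+v_RZ(T^-),\qquad Tq=\int_0^TZ\bar v'\,dt+v_RZ(0^+). \tag{2.3}$$

The pair criterion of [1] is $p+q>0$. When it holds, we define the *slope ratio*

$$\varepsilon=-\frac{\min(p,q)}{\max(p,q)}<1 .$$

### 2.2 Main result

**Theorem 1.** *Let $H$ be any continuous function with $H(0)=0$ and one-sided slopes satisfying $p+q>0$. In the phase model:*

*(a) If $\varepsilon\le0$, synchrony is locally exponentially stable on every network.*

*(b) If $0<\varepsilon\le1/3$, it is locally exponentially stable on every network of maximum degree at most two.*

*(c) If $\varepsilon>0$, it is unstable on some network of maximum degree three, which depends only on $\varepsilon$.*

*If $H$ comes from a regular cycle of (2.1), the same statements hold for (2.1) for all $\alpha$ below a positive bound that depends on the cell and the network.*

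For (2.1), distance from synchrony means the spread of the phases plus the distance of the cells from the cycle (Appendix A.1).

### 2.3 Slope ratios of resonate-and-fire neurons

Every ratio in $(0,1)$ occurs, for every $\lambda>0$. Put $\rho=e^{-\lambda\pi}$, $v_R=-1$ and $v_{eq}=-\rho/(1+\rho)$. The trajectory from reset then has $v(\pi)=0$ and $v'(\pi)=u:=\lambda v_{eq}+\rho w_R$. If $u>0$, the damped sinusoid $v'$ changes sign once on $(0,\pi)$, from negative to positive. The cycle is thus regular with $T=\pi$.

Since $\bar v'(\pi-s)=ue^{\lambda s}(\cos s+c\sin s)$ for a constant $c$, the integral in (2.3) equals $\pi/2$. Hence

$$p=\frac12-\frac1{\pi u},\qquad q=\frac12+\frac\rho{\pi u},\qquad \varepsilon=\frac{2-\pi u}{\pi u+2\rho}.$$

As $\pi u$ decreases from $2$ to $1-\rho$, the ratio increases from $0$ to $1$. For the value $\lambda=0.1$ used in [1], this is approximately the segment $v_{eq}=-0.42$, $0.18<w_R<0.93$ of the after-hyperpolarization regime.

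## 3 Phase reduction near synchrony

Set $x_i=\theta_i-t$ if $p\ge q$, and $x_i=t-\theta_i$ otherwise. In the slow time $\alpha\max(p,q)\,t$, the leading part of (2.2) is the *corner system*

$$\dot x_i=\sum_jk_{ij}h(x_j-x_i),\qquad h(\phi)=\begin{cases}\phi,&\phi\ge0,\\-\varepsilon\phi,&\phi\le0.\end{cases} \tag{3.1}$$

Call $k_{ij}|x_i-x_j|$ the *flow* on an edge. For $\varepsilon>0$, the trailing cell is pulled forward by the flow, and the leading cell is pushed forward by $\varepsilon$ times the flow.

We identify states that differ by a common shift and write $\|x\|=\max x_i-\min x_i$. We also need differential inclusions $\dot x\in\mathcal F(x)$. These will always be shift invariant, positively homogeneous and upper semicontinuous, with nonempty compact convex values. Such a system is

- *contracting* if, for some $\tau$, every nonsynchronous solution has $\|x(\tau)\|<\frac12\|x(0)\|$;
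- *expanding* if there are $\tau$ and a closed cone $\mathcal C\ne\{0\}$ such that every solution starting in $\mathcal C\setminus\{0\}$ has $x(t)\in\operatorname{int}\mathcal C$ and $\|x(t)\|>2\|x(0)\|$ at some $t\le\tau$.

Both conclusions are open conditions on a trajectory. They therefore pass to all sufficiently late members of a sequence of perturbed systems, provided the normalized trajectories on $[0,\tau]$ are precompact and accumulate only on solutions of the limit system. We call this the *compactness principle*. It is used together with the standard fact that uniform limits of approximate solutions of such an inclusion are solutions [8, §7].

**Lemma 2.** *If (3.1) is contracting, synchrony is locally exponentially stable in the phase model. If (3.1) is expanding, synchrony is unstable. For a regular cycle and small $\alpha$, the same holds in (2.1).*

The proof is in Appendix A.1. From now on we study only (3.1).

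## 4 Synchronization of simple networks

### 4.1 Nonnegative slopes

Let $\varepsilon\le0$, and let $m_0$ be the initial minimum of a nonsynchronous solution. The maximum cannot increase and the minimum cannot decrease. Since $\dot x_i\ge-C(x_i-m_0)$, a cell above $m_0$ stays above it. A cell at $m_0$ with a higher neighbor has positive velocity. By connectedness, all cells are above $m_0$ for $t>0$, so $\|x(1)\|<\|x(0)\|$.

Compactness and homogeneity show that the system is contracting, which proves Theorem 1(a). This is the usual argument for nonnegative coupling, as in [6].

### 4.2 Paths and rings

Let $0<\varepsilon\le1/3$ and $\mathcal E=\frac12\sum_{\text{edges}}k_{ij}(x_i-x_j)^2$. Orient each flow $f$ from the leading to the trailing cell. Then

$$\dot{\mathcal E}=\sum_i\Big[\Big(\sum_{\rm in}f+\varepsilon\sum_{\rm out}f\Big)\Big(\sum_{\rm out}f-\sum_{\rm in}f\Big)+\frac{1+\varepsilon}2\Big(\sum_{\rm in}f^2-\sum_{\rm out}f^2\Big)\Big],$$

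because the second terms sum to zero. Consider a cell with flows $a,b\ge0$, where a missing edge counts as zero flow. Its bracket is

- $-\frac{1-\varepsilon}2(a-b)^2$ if one flow enters and one leaves;
- at most $-\frac{1-\varepsilon}2(a+b)^2$ if both enter;
- at most $\frac{3\varepsilon-1}4(a+b)^2$ if both leave.

In a nonsynchronous state some lowest cell has a nonzero incoming flow, so $\dot{\mathcal E}<0$. By compactness $\dot{\mathcal E}\le-c\,\mathcal E$ with $c>0$. This proves Theorem 1(b).

### 4.3 Perturbations with a fixed leader

Take a star with three leaves and unit weights, with the center ahead of the leaves by $d_j\ge0$. Then $\dot d_j=\varepsilon\sum_ld_l-d_j$. Nonzero data enter the interior of this cone, and $\sum d_j$ varies as $e^{(3\varepsilon-1)t}$. This is the mechanism of [5], and it proves Theorem 1(c) for $\varepsilon>1/3$. It cannot work for small $\varepsilon$.

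**Proposition 3.** *Let $0<\varepsilon<1/3$. On a network of maximum degree three, every solution of (3.1) in which the same cell stays in front converges to synchrony.*

*Proof.* Shift so that $\min x_i(0)=0$. The front cell $r$ satisfies $\dot x_r\le\varepsilon\sum_{j\sim r}\dot x_j$, so $x_r(t)\le x_r(0)+3\varepsilon x_r(t)$. All coordinates are therefore bounded, and they are nondecreasing. Their limit is an equilibrium, so all its flows vanish. ∎

Thus an unstable solution must change its leader forever.

## 5 A growing front in a chain with chords

Fix $0<\varepsilon\le1/3$ and set

$$\kappa=\frac1{16},\quad \delta=\frac{\varepsilon^2}{400},\quad g=\frac{60}{\varepsilon\delta},\quad A=e^g,\quad C_0=\frac{15}{\varepsilon^2},\quad \omega=\frac\varepsilon{1-\varepsilon}\le\frac12 .$$

We will choose a small $\eta>0$, then a large integer $L$, and then a large integer $k$. Put

$$J=\lceil\eta^{-4}\rceil,\qquad S=J(J+1),\qquad n=kL,\qquad \gamma=g/L,\qquad\beta=\gamma/\varepsilon .$$

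Constants in $O(\cdot)$ depend only on $\varepsilon$. A term $o_k(1)$ tends to zero as $k\to\infty$. A term $o(1)$ tends to zero as $k\to\infty$ and then $L\to\infty$, so it can be absorbed into $O(\eta^2)$. All estimates are uniform over the solutions considered.

### 5.1 The chain

The chain has sites $0,\dots,n$ at positions $\xi_i=i/k$, and two *leaves* $-1$ and $n+1$. Consecutive sites are joined by *links* of weight $k$. Each leaf is joined to its end of the chain by a link of weight $\kappa$. Sites one unit apart are joined by *chords* of weight $\beta$.

Let $s_i^\pm=\beta h(x_{i\pm k}-x_i)$, taken to be zero if the chord is absent, and let $s_i=\max(s_i^+,s_i^-)$. The inputs to site $i$ are grouped as

$$F_i=kh(x_{i-1}-x_i)+s_i^+,\qquad G_i=kh(x_{i+1}-x_i)+s_i^-,$$

with $\kappa$ replacing $k$ in $F_0$ and $G_n$. The dynamics are

$$\max(F_i,G_i)\le\dot x_i\le\max(F_i,G_i,C_0s_i), \tag{5.1}$$

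together with $\dot x_{-1}=\kappa h(x_0-x_{-1})$ and $\dot x_{n+1}=\kappa h(x_n-x_{n+1})$. Section 6 shows how a cluster of ordinary cells approximates this rule.

The idea is as follows. The links carry a step in $x$ at unit speed. Each site just behind the step is pushed through a chord by a site that the step has not yet reached, so the step grows at rate $\gamma$. At the end of the chain the lagging leaf pushes the last site above the incoming level, which launches a new step in the opposite direction. This cycle of gain and reshaping resembles that of a mode-locked laser [9].

To control the pushes through the links, define

$$z_i=x_i+\omega D_i,\qquad D_i=\max_{j=i\pm1,\ 0\le j\le n}(x_i-x_j)^+ .$$

Let $\mathcal K$ be the set of states with $x_0=0$ and $x_{-1}=-1$ that satisfy the following conditions.

1. All coordinates are at least $-4$, all $z_i\le\eta$, and $0\le x_n-x_{n+1}\le\eta$.
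2. For some site $i_0$ with $3\le\xi_{i_0}\le S$, we have $x_{i_0}\ge-\eta$, and $|x_i-x_j|\le\eta$ for all sites $i,j\ge i_0$ with $|\xi_i-\xi_j|\le1$.

This set is compact, and it contains the state in which only $x_{-1}$ is nonzero.

**Proposition 4.** *For suitable $\eta,L,k$, every solution starting in $\mathcal K$ reaches, by time $L+4$, a state of the form $x_{n-i}=x_n+\Lambda x_i'$ for $-1\le i\le n+1$. Here $\Lambda>2$, and $x'\in\mathcal K$ satisfies all the inequalities on the state strictly.*

On $\mathcal K$ we have $1\le\|x\|\le5$. Applying the proposition four times and using the mirror symmetry of the chain, we conclude that **the chain is expanding**, with the cone generated by $\mathcal K$.

### 5.2 Comparison estimates

We work on $0\le t\le L+4$. All coordinates are nondecreasing, and each leaf stays at or behind its end site. Write $e_0=\dot x_{-1}$, $e_n=\dot x_{n+1}$, and $e_i=0$ at other sites. The *lag* of site $i$ behind the front is $\sigma_i=t-\xi_i$.

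Call a Lipschitz family $y_0(t),\dots,y_n(t)$ a *carrier* if $\dot y_i\ge k(y_j-y_i)^+$ for adjacent sites $i,j$. By (5.1), $x$ is a carrier. The next lemma adapts the test-function argument for monotone schemes [10].

**Lemma 5.** *Let $y$ be a carrier. Let $\varphi(\sigma,t)$ be smooth and nondecreasing in $\sigma$ and continuous and piecewise $C^1$ in $t$, with derivative bounds independent of $k$. Put $E=\max_i[z_i-y_i-\varphi(\sigma_i,t)]$. For almost every $t$, each maximizing site $i$ satisfies one of*

$$\dot E\le s_i^++\omega(s_i^+-s_{i+1}^+)^+-\varphi_t+o_k(1), \tag{I}$$

$$\dot E\le2C_0s_i+(e_i/2-\dot y_i)^+-\varphi_\sigma-\varphi_t. \tag{II}$$

*The maximum may be restricted to any set of sites that contains $i$ and the sites adjacent to it.*

*Proof.* Almost everywhere on $\{D_i=0\}$ we have $\dot z_i=\dot x_i$. If $D_i=x_i-x_j>0$, then $(1-\varepsilon)\dot z_i=\dot x_i-\varepsilon\dot x_j$, with $\dot x_j\ge kD_i$.

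Suppose first that the upper bound in (5.1) equals $F_i$ and that $a=x_{i-1}-x_i>0$. Since $D_{i-1}\ge a$, we have $(1-\varepsilon)(z_{i-1}-z_i)\ge a-\varepsilon D_i$. If $D_i>0$, then $j=i+1$ and $\dot x_j\ge kD_i+s_{i+1}^+$. Whether or not $D_i$ vanishes, it follows that

$$\dot z_i\le k(z_{i-1}-z_i)+s_i^++\omega(s_i^+-s_{i+1}^+)^+ .$$

At a maximizer, $k(z_{i-1}-z_i)\le\dot y_i+\varphi_\sigma+o_k(1)$. This gives (I).

In the mirror case, $\dot z_i\le k(z_{i+1}-z_i)+2s_i$. At a maximizer $k(z_{i+1}-z_i)\le\dot y_i$, because $\varphi$ is nondecreasing. This gives (II).

In all other cases $\dot x_i\le\varepsilon kD_i+\varepsilon e_i+C_0s_i$. Then $\dot z_i\le e_i/2+2C_0s_i$, which again gives (II). ∎

**Filtered positions.** Suppose that $\dot\ell_i=\kappa(x_i-\ell_i)$ on an interval of sites, and that the carrier inequalities hold there at $t=0$. They then persist, since each of the quantities $r=\dot\ell_i$ and $r=\dot\ell_i-k(\ell_j-\ell_i)$ satisfies $\dot r\ge-\kappa r$. Thus $\ell\le x$ and $k|\ell_i-\ell_{i+1}|\le\max(\dot\ell_i,\dot\ell_{i+1})$. Consequently

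$$|x_i-x_j|\le2\max_{i\le l\le j}(x_l-\ell_l)\qquad(0\le\xi_j-\xi_i\le1). \tag{5.2}$$

From now on $\ell$ denotes the filter on all sites with $\ell_i(0)=-4$. At the ends it stays below the leaves, so $\dot\ell_i\ge e_i$. Lemma 5 with $y=\ell$ and $\varphi=0$, combined with (5.2), gives $\dot E\le4C_0\beta E+o_k(1)$. Since $\beta L=O(1)$, we obtain $z_i-\ell_i=O(1)$ and $s_i=O(1/L)$. Taking $y=\ell/2$ now bounds $2z_i-\ell_i$, which is at least $z_i$. Hence there is $R=O(1)$ with

$$-4\le x_i\le z_i\le R-5,\qquad s_i=O(1/L). \tag{5.3}$$

**Propagation.** For each fixed $r>0$,

$$x_j(t')\ge x_i(t)-o_k(1)\qquad\text{if }t'-t\ge|\xi_j-\xi_i|+r. \tag{5.4}$$

To see this, integrate the carrier inequalities along the links from $i$ to $j$. The deficit is at most $R$ times the probability that a sum of $|i-j|$ independent exponential variables of rate $k$ exceeds $t'-t$. By Chebyshev's inequality, this probability is at most $L/(kr^2)$.

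**Smoothing.** Appendix A.2 shows that

$$\max_iD_i(t)=o_k(1)\qquad(t\ge\eta). \tag{5.5}$$

### 5.3 Proof of Proposition 4

**Step 1: the region ahead of the front stays low.** We show that

$$z_i\le O(\eta)\qquad\text{whenever }\sigma_i\le0. \tag{5.6}$$

On the sites $i\ge i_0$, use a second filter $\tilde\ell$ with

$$\tilde\ell_i(0)=\min_{i_0\le j\le n}\big[x_j(0)+\eta|\xi_i-\xi_j|\big]-16\eta .$$

Initially $k|\tilde\ell_i-\tilde\ell_{i+1}|\le\eta$ and $16\eta\le x_i-\tilde\ell_i\le17\eta$, so the carrier inequalities hold. Setting $\tilde\ell_i=\tilde\ell_{i_0}$ for $i<i_0$ extends it to a carrier on all sites. Also $\tilde\ell_n\le x_{n+1}$, so $\dot{\tilde\ell}_n\ge e_n$.

Let $\varphi=R\eta\,e^{4C_0\beta t+\sigma/\eta}$. Let $E$ be the maximum of $z_i-\nu\tilde\ell_i-\varphi(\sigma_i,t)$ over all sites and over $\nu\in\{\frac12,1\}$. The definition of $\mathcal K$ gives $E(0)\le19\eta$. If $E>0$, a maximizing site has $\sigma_i<1$.

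In (II), the leaf term vanishes at $i=n$ and is outweighed by $\varphi_\sigma\ge R$ at $i=0$. Thus $\dot E\le O(1/L)$, so $E\le20\eta$ up to time $S+2$.

After that time, a maximizer with $E>0$ has $\xi_i\ge S+1$, and (5.2) applies to $\tilde\ell$ on both of its chords. It gives

$$s_i^+\le2\beta\,[E+\varphi(\sigma_i,t)],\qquad s_i\le2\beta\,[E+\varphi(\sigma_i+1,t)].$$

We have $\varphi_t=4C_0\beta\varphi$, and for large $L$ also $4C_0\beta\varphi(\sigma+1,t)\le\varphi_\sigma(\sigma,t)$. Both alternatives therefore give $\dot E\le4C_0\beta E+o_k(1)$, so $E\le O(\eta)$.

For $\sigma_i\le0$ this means $z_i-\tilde\ell_i/2\le O(\eta)$. For $i\ge i_0$, (5.6) follows from $\tilde\ell_i\le z_i$. For $i<i_0$, it then follows from $\tilde\ell_i\le z_{i_0}$.

**Step 2: the left leaf launches a front.** Put $P(t)=x_0(t)$ and $m(t)=\max_{t'\le t}\max_iz_i(t')$. The gap $x_0-x_{-1}$ is at least $e^{-\kappa t}$. Hence $P(t)\ge\varepsilon(1-e^{-\kappa t})\ge\varepsilon t/17$ for $t\le1$. In particular,

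$$P(\delta)\ge\varepsilon\delta/17,\qquad b:=P(1-\delta)\ge\varepsilon/20 .$$

For $t\le4S$, (5.6) gives $z_n\le O(\eta)$. Above that level, Lemma 5 with $y=\varphi=0$ gives $\dot m\le O(1/L)$, with an additional $e_0/2$ only when $z_0=m$. Integrating, $m\le O(\eta)+(x_{-1}+1)/2$. Since $x_{-1}\le m$, we get $m\le2$. It follows that $e_0\le3\kappa$, so $\dot m\le1/10$ above that level. In particular $m(\eta)=O(\eta)$.

Now consider the last time before $t$, if any, at which $z_0=m$, and use (5.5). This gives $m(t)\le\max\{O(\eta),P(t)\}+o(1)$. Altogether,

$$m(4S)\le2,\qquad m(t)\le P(t)+o(1)\ \ (\tfrac12\le t\le4S),\qquad m(1+4\delta)\le b+\delta. \tag{5.7}$$

**Step 3: the front grows.** Let $t_0=2S$. Propagation from site $i_0$ gives

$$x_i\ge-2\eta\qquad(t\ge t_0,\ \sigma_i\ge-2). \tag{5.8}$$

We claim that for $c\in\{\delta,1-\delta\}$,

$$x_i(t)\ge P(c)e^{\gamma t}-O(\eta)\qquad(t\ge t_0,\ c+\delta\le\sigma_i\le S+2). \tag{5.9}$$

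Propagation from site $0$ gives $x_i\ge P(c)-\eta$ whenever $\sigma_i\ge c+\delta/4$. Choose a smooth $\zeta$ with values in $[0,1]$, supported in $[c+\delta/4,c+3\delta/4]$ and equal to $1$ on $[c+\delta/3,c+\delta/2]$. For $t_0\le t\le L-1$, let

$$E=\max\Big\{2\eta,\ \max_{0\le\sigma_i\le1}\big[P(c)e^{\gamma(t-t_0)}\zeta(\sigma_i)-x_i\big]\Big\}.$$

Then $E(t_0)=2\eta$. If $E>2\eta$, the maximizer has its lag in the support of $\zeta$, by (5.8). There

$$\dot x_i\ge k(x_{i-1}-x_i)+\gamma(x_i-x_{i+k})\ge P(c)e^{\gamma(t-t_0)}\zeta'(\sigma_i)+\gamma x_i-O(\gamma\eta),$$

by maximality and (5.6). Hence $\dot E\le\gamma E+O(\gamma\eta)$, and $E=O(\eta)$.

To obtain (5.9), put $t'=t-S-2$. If $t'\ge t_0$, propagate from a site whose lag at time $t'$ lies in $[c+\delta/3,c+\delta/2]$. Its distance from site $i$ is at most $S+2-\delta/2$, and $e^{\gamma(t'-t_0)}=e^{\gamma t}-o(1)$. If $t'<t_0$, then $e^{\gamma t}=1+o(1)$, and the bound from site $0$ suffices.

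**Step 4: the front overtakes its own tail.** We show that

$$z_i(t)\le A(b+\delta)+O(\eta)\qquad(t\le L-2,\ \sigma_i\le S+1). \tag{5.10}$$

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $c\in\{1+3\delta,S+2\}$, apply Lemma 5 with $y=0$ and $\varphi=R\chi((\sigma-c)/\delta)$ between times $c+\delta$ and $t_0$. The cutoff excludes the left end, and (5.6) controls the right end. Thus

$$z_i(t_0)\le m(c+\delta)+O(\eta)\qquad\text{if }\sigma_i(t_0)\le c. \tag{5.11}$$

For $t_0\le t\le L-2$, take $y=0$ and

$$\varphi=e^{\gamma t}\big[b+\delta+Y(t)\chi_1(\sigma)+R\chi(\sigma-S-1)\big]+\eta(1+\tanh\sigma),$$

where $\chi_1(\sigma)=\chi((\sigma-1-2\delta)/\delta)$ and $Y(t)=[2-\gamma P(\delta)(t-t_0)]^+$. By (5.7) and (5.11), $E(t_0)\le O(\eta)$. If $E>0$, a maximizer has $0<\sigma_i<S+2$, and therefore $0<\xi_i<L-2$.

In case (II), $\varphi_\sigma$ has a positive lower bound independent of $L$, and the other terms are $O(1/L)$. Thus $\dot E<0$.

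In case (I), maximality gives $z_{i+k}\le z_i$. By (5.5), the chord terms then total at most $\gamma(x_i-x_{i+k})+o_k(1)$. We have $x_i\le E+\varphi$ and

$$x_{i+k}\ge P(\delta)e^{\gamma t}\chi_1(\sigma_i)-O(\eta),\qquad \varphi_t\ge\gamma(\varphi-2\eta)-\gamma P(\delta)e^{\gamma t}\chi_1(\sigma_i).$$

The first bound is (5.9) when $\chi_1(\sigma_i)>0$, and (5.8) otherwise. Thus $\dot E\le\gamma E+O(\gamma\eta)$, and $E\le O(\eta)$.

Since $2/P(\delta)\le34/(\varepsilon\delta)$, the function $Y$ vanishes once $\gamma t\ge0.6g$. Before then, $e^{\gamma t}(b+\delta+Y)\le5e^{0.6g}\le Ab$. Together with $m(t_0)\le2$, this proves (5.10).

**Step 5: the right leaf launches a new front.** For $1\le j\le J+1$, let

$$\mu_j(t)=\max_{t'\le t}\max_i\big[z_i(t')-R\chi(\sigma_i(t')-jJ)\big].$$

These functions take values in $[0,R]$, are nondecreasing in $t$ and $j$, and are at least $b$ for $t\ge1$. By Lemma 5,

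$$\dot\mu_j=O(1/L)\qquad\text{as long as }t\ge jJ+1\text{ and }z_n<\mu_j. \tag{5.12}$$

By (5.6), the condition $z_n<\mu_j$ holds for $1\le t\le L$.

For some $j\le J$, the integral of $\mu_{j+1}-\mu_j$ over $[t_0,L]$ is at most $RL/J$. This difference is nonnegative and has Lipschitz constant $O(1/L)$, so

$$\mu_{j+1}-\mu_j=O(J^{-1/2})=O(\eta^2)\qquad\text{on }[t_0,L]. \tag{5.13}$$

Fix this $j$, and write $\mu=\mu_j$ and $\sigma_*=jJ$.

On $[L,L+4]$ we have $x_n\le z_n\le\mu$. Since $x_{n+1}(L)\le O(\eta)$ and $4\kappa=1/4$, the leaf satisfies

$$x_{n+1}(t)\le\mu(t)/4+O(\eta). \tag{5.14}$$

Suppose that $z_n<\mu$ throughout $[L,L+4]$. Then $\mu(L+4)\le A(b+\delta)+O(\eta)$, by (5.10) and (5.12). On $[L+2,L+4]$, (5.9) gives $x_n\ge Ab-O(\eta)$, and so $x_n-x_{n+1}\ge Ab/2$. The push from the leaf yields

$$x_n(L+4)\ge Ab(1+\varepsilon/16)-O(\eta).$$

This is a contradiction for small $\eta$, because $\varepsilon b/16\ge\varepsilon^2/320>\delta$.

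Let $t_*\in(L,L+4]$ be the first time after $L$ with $z_n=\mu$, and let $\mu_*=\mu(t_*)$. By (5.9), $\mu_*\ge Ab-O(\eta)$. At time $t_*$ we therefore have

$$x_n=\mu_*-o(1),\qquad\Lambda:=x_n-x_{n+1}\ge\mu_*/2>2. \tag{5.15}$$

**Step 6: a flat band follows the front.** We claim that for $t\le t_*$,

$$\mu(t)-o(1)\le x_i\le z_i\le\mu(t)+O(\eta^2)\qquad(\sigma_*+2\le\sigma_i\le\sigma_*+J). \tag{5.16}$$

By (5.12) and monotonicity in time, (5.13) extends to $[\sigma_*+1,t_*]$. On this time interval the upper bound follows from $z_i\le\mu_{j+1}$, and it holds for all lags $\sigma_i\le\sigma_*+J$.

For the lower bound, suppose first that $t\le4S$. Then $\mu(t)\le P(\sigma_*+1)+o(1)$, by (5.12) and (5.7). Propagation from site $0$ at time $\sigma_*+1$ gives the claim.

If $t>4S$, the maximum defining $\mu(t-S)$ is attained at a site $i'$ and a time $t'\le t-S$. Its value is at least $b$, so $t'\ge\eta$ and $0<\sigma_{i'}(t')<\sigma_*+1$. Hence $0<\xi_i-\xi_{i'}<t-t'-1$. The claim follows from (5.4), (5.5) and (5.12).

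**Step 7: the wake is ready for the next pass.** The *wake* consists of the sites with $\sigma_i\ge\sigma_*+J-2$. Its *edge* is the part with $\sigma_i\le\sigma_*+J$. An edge site has spent the last $J-4$ time units in the band (5.16), so $\ell_i\ge\mu(t)-o(1)-Re^{-\kappa(J-4)}$. On the edge, for $t\le t_*$, we thus have

$$z_i-\ell_i\le O(\eta^2),\qquad 2z_i-\ell_i\le\mu_*+O(\eta^2). \tag{5.17}$$

Sites enter the wake through its edge, and every site within distance one of a wake site outside the edge is itself in the wake. We can therefore apply Lemma 5 and (5.2) to maxima over the wake whenever these exceed their edge bounds.

With $y=\ell$ we get $\dot E\le4C_0\beta E+o_k(1)$, so the first estimate in (5.17) holds on the whole wake. Off the edge we then have $s_i=O(\eta^2/L)$, and $y=\ell/2$ extends the second estimate.

At time $t_*$ we now have the following.

- All sites satisfy $z_i\le\mu_*+O(\eta^2)$.
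- Wake sites within distance one differ by $O(\eta^2)$, by (5.2).
- The left leaf satisfies $0<x_0-x_{-1}\le x_0-\ell_0=O(\eta^2)$.
- The rightmost wake site has $x_i\ge\mu_*-o(1)$, and its distance from the right end lies in $[2J-6,S-1]\subset[3,S]$.

Set $x_i'=(x_{n-i}-x_n)/\Lambda$. By (5.15), $x_i'\ge-(\mu_*+4)/\Lambda>-4$. Since $O(\eta^2)<\eta$ for small $\eta$, the remaining inequalities defining $\mathcal K$ also hold strictly. ∎

## 6 Realization with three neighbors per cell

### 6.1 Strongly coupled blocks

A *block* is a set of cells that is treated as having one position. Its *law* assigns a nonempty compact interval of velocities to each vector $u\ge0$ of external inputs to its cells. We require a law to be upper semicontinuous and positively homogeneous, with all velocities at least $\max u$. A single cell has velocity $u$.

Join two blocks with positions $X_1,X_2$ by one junction of weight $K$, and put $f=K(X_1-X_2)$. The junction adds the input $h(-f)$ to a cell of the first block and $h(f)$ to a cell of the second. For given $u$, call $f$ *balanced* if the two velocity intervals intersect. Let $I(u)$ be the smallest interval containing the balanced values.

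The *merged law* is the convex hull of the velocities of the leading block over $f\in I(u)$, intersected with $[\max u,\infty)$. At $f=0$ both blocks count as leading.

**Lemma 6.** *Suppose that, for each of the two blocks, an input $\phi>0$ at the junction alone produces only velocities below $3\phi$. Then the merged law is a law. If a system containing the merged block is expanding, so is the system containing the two separate blocks, for all large $K$.*

The proof is in Appendix A.3.

### 6.2 The network

Replace each site and each leaf of the chain by a path of $2N$ cells, with $N\ge5$. Number the cells of each half $1,\dots,N$ from the outer end. The left half receives the inputs $F$, and the right half receives $G$. Thus the link $(i-1,i)$ joins the right half of $i-1$ to the left half of $i$. The chord $(i,i+k)$ joins the left half of $i$ to the right half of $i+k$.

Each connection between two halves becomes two junctions.

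- A link of weight $a$ joins their cells 1 with weight $a$, and their cells 2 with weight $a/(1+\varepsilon)$.
- A chord joins their cells 1 with weight $\beta$, and their cells 4 with weight $\beta/(\varepsilon^2(1+\varepsilon))$.

The resulting graph is connected and has maximum degree three. The weights along the paths will be chosen by Lemma 6.

Consider a half with link input $F_1$ and chord input $F_2$. Its cells 1, 2 and 4 receive, respectively,

$$F=F_1+F_2,\qquad \frac{F_1}{1+\varepsilon},\qquad c=\frac{F_2}{\varepsilon^2(1+\varepsilon)} .$$

Merge cells 1 and 2, then merge the result with cell 3, and so on. Let $\Phi_j(\phi)$ be the velocity interval of cells $1,\dots,j$ when cell $j$ receives an additional input $\phi\ge0$. Put $U=\max(\frac32F,3c)$ and $\lambda_j=\frac32(\frac23)^{j-2}$.

**Lemma 7.** *For every $j\ge2$:*

*(i) Each $V\in\Phi_j(\phi)$ satisfies $V\le U$ or $V<3\phi$.*

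*(ii) If $F>0$ and $c\le F/10$, then on $[0,F/2]$ the map $\Phi_j$ is single valued, has Lipschitz constant at most $\lambda_j$, and takes the value $F$.*

With $F_1=F_2=0$, part (i) supplies the hypothesis of Lemma 6 for each successive merger.

*Proof.* Two cells with inputs $u_1\ge u_2$ have a unique balanced flow, and their common velocity is $(u_1-\varepsilon u_2)/(1-\varepsilon)$. This gives single-valuedness and the Lipschitz bound for $j=2$. If $V>\frac32F$, cell 2 has the larger input, and

$$\phi\ge(1-\varepsilon)V-\Big(\frac1{1+\varepsilon}-\varepsilon\Big)F>\Big(1-\frac\varepsilon3-\frac2{3(1+\varepsilon)}\Big)V\ge\frac V3 .$$

This proves (i) for $j=2$.

Now attach cell $j+1$. Its external input $\phi'$ equals $\phi+c$ if $j+1=4$, and $\phi$ otherwise.

At a balanced $f>0$, the common velocity satisfies $V\ge f\ge3\varepsilon f$. By induction, $f\le V\le U$. For every nonnegative $f\in I(u)$, the velocity of the old block is therefore at most $U$.

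At a balanced $f<0$, we have $|f|\le V=\phi'+\varepsilon|f|$. For every nonpositive $f\in I(u)$, the velocity of the new cell is therefore at most $\phi'/(1-\varepsilon)\le\frac32(\phi+c)$. This is at most $3c$ if $\phi\le c$, and less than $3\phi$ otherwise. Part (i) follows.

Under the assumptions of (ii), $\phi'\le0.6F$. A balanced $f\le0$ would require both $V\ge\max(F,|f|)$ and $V=\phi'+\varepsilon|f|\le(0.6+\frac13)V$, which is impossible. Thus $0<f\le\frac32F$, so $\varepsilon f\le F/2$, and balance reads

$$V=\Phi_j(\varepsilon f)=f+\phi'. \tag{6.1}$$

Since $\varepsilon\lambda_j\le\frac12$, the solution is unique. The Lipschitz constant of $V$ in $\phi$ is at most $\varepsilon\lambda_j/(1-\varepsilon\lambda_j)\le\lambda_{j+1}$.

Finally, put $\phi_*=\varepsilon F/(1+\varepsilon)$ and

$$\phi_2=\phi_*+\varepsilon^2c,\qquad\phi_3=\phi_*-\varepsilon c,\qquad\phi_j=\phi_*\quad(j\ge4).$$

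These numbers lie in $(0,F/2]$. At $\phi=\phi_2$, cells 1 and 2 both have input $F$, so $\Phi_2(\phi_2)=F$. Substituting $f=\phi_j/\varepsilon$ into (6.1) gives $\Phi_{j+1}(\phi_{j+1})=F$ by induction. ∎

### 6.3 Proof of Theorem 1(c)

By Section 4.3 we may assume $\varepsilon\le1/3$. Every $V\in\Phi_N(\phi)$ satisfies

$$V\le\max\{(1+\lambda_N)F,\ 15c\}\qquad\text{or}\qquad V<3\phi. \tag{6.2}$$

Indeed, Lemma 7(ii) gives this when it applies. If $F=0$, $c>F/10$ or $\phi>F/2$, it follows from Lemma 7(i).

Now merge the two halves of site $i$, and let $U_i=(1+\lambda_N)\max(F_i,G_i,C_0s_i)$. At a balanced flow we have $V\ge|f|\ge3\varepsilon|f|$. Applying (6.2) to the leading half, and using $15c\le C_0F_2$, gives $|f|\le V\le U_i$. By (6.2) again, the leading half has velocity at most $U_i$ throughout $I(u)$. The merged site therefore obeys

$$\max(F_i,G_i)\le\dot x_i\le(1+\lambda_N)\max(F_i,G_i,C_0s_i).$$

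In the same way, the merged leaves obey their equations up to the factor $1+\lambda_N$.

Since $\lambda_N\to0$ and the chain is expanding, the compactness principle makes the merged system expanding for large $N$. Undo the finitely many mergers in reverse order, choosing each new weight by Lemma 6. When every block is a single cell, we have an expanding system (3.1) on a network of maximum degree three. Lemma 2 completes the proof. ∎

## 7 Discussion

### 7.1 Limits of the pair criterion

Among interaction functions with $p+q>0$, three properties are equivalent: stability on all networks, stability on all networks of maximum degree three, and $\min(p,q)\ge0$. Near the origin the odd part of $H$ is approximately $\frac12(p+q)\phi$ and the even part is approximately $\frac12(p-q)|\phi|$. The odd slope used in [1] thus guarantees stable synchrony on all networks of degree three exactly when it is at least the magnitude of the corner in the even part. Past that point the even component can destroy synchrony with identical cells and symmetric junctions.

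Proposition 3 explains why the instability is easy to miss. For $0<\varepsilon<1/3$, no growing mode of the linear equations for a given firing order can preserve that order.

### 7.2 Spikes and soft reset

The phase-model statements use only the two slopes, so they also cover the subthreshold interaction function for the soft reset. We have proved the corresponding statements for the unreduced model only with hard reset.

A transmitted spike adds a discontinuous term of size $O(M)$ to $H$ [1]. This term dominates sufficiently close to synchrony, and we make no claim of local instability for $M>0$. The compactness principle does apply to perturbations much larger than $M$. For the phase model on our network there are constants $C$ and $r_0$ such that every perturbation in the expanding cone with spread between $CM$ and $r_0$ grows to spread at least $r_0$.

### 7.3 Remaining questions

Our construction is an existence proof with widely separated conductances, and we have not bounded its size. It leaves open whether the instability occurs for arbitrarily small $\varepsilon$ on bounded-degree trees, or on bounded-degree networks with identical junctions. For degree two, the computation in Section 4.3 makes a path of three cells unstable when $\varepsilon>1/2$. The exact threshold for paths and rings thus lies between $1/3$ and $1/2$.

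## Appendix

### A.1 Proof of Lemma 2

In the phase model, $H$ differs from its piecewise-linear part by $o(|\phi|)$. Trajectories divided by their initial spread therefore accumulate only on solutions of (3.1) as that spread tends to zero. By the compactness principle, halving (or doubling with return to the cone) repeats as long as the spread is below a fixed positive bound. This gives exponential stability or instability, respectively.

For (2.1), give a point near the cycle the coordinates $(\theta,r)$ if its uncoupled trajectory reaches threshold after time $T-\theta$, at a $w$-value that differs by $r$ from that of the cycle. These coordinates are smooth by regularity. The reset sends $(T,r)$ to $(0,0)$, and we lift $\theta$ so that it is continuous in time. With $\rho=\max|r_i|$,

$$\dot\theta_i=1+\alpha[Z(\theta_i)+O(\rho)]I_i,\qquad\dot r_i=O(\alpha|I_i|),\qquad I_i=\sum_jk_{ij}[\bar v(\theta_j)-\bar v(\theta_i)]+O(\rho).$$

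Here the constants depend on the cell and the network.

Let $d=\|\theta(0)\|+\rho(0)$, with $d$ and $\alpha$ small. Since $\bar v$ has bounded variation and $\dot\theta_i\ge\frac12$, the integral of $|I_i|$ over $[0,2T]$ is $O(\sup(\|\theta\|+\rho))$. It follows that on this interval

$$\|\theta\|+\rho\le2d,\qquad\theta_i(t)=\theta_i(0)+t+O(\alpha d),\qquad\rho(t)\le\rho(0)+O(\alpha d).$$

Every cell is reset during the interval, so $\rho(2T)=O(\alpha d)$. Replacing $\theta_i(t)$ by $\theta_i(0)+t$ in $Z$ and $\bar v$ costs $O(\alpha d)$ in $L^1$, again by bounded variation. Thus

$$\theta_i(2T)=\theta_i(0)+2T+2T\alpha\sum_jk_{ij}H(\theta_j(0)-\theta_i(0))+O(\alpha\rho(0)+\alpha^2d).$$

This is an Euler step for (2.2). Over $O(1/\alpha)$ steps, Gronwall's inequality keeps the perturbation $O(d)$. After the first step $\rho=O(\alpha d)$, so the errors total $O(\alpha d)$.

The normalized Euler polygons therefore accumulate only on solutions of (3.1) as $(\alpha,d)\to0$, and the compactness principle applies as before. In the expanding case we use the states whose phase vector $x$ lies in $\mathcal C$ and for which $\rho\le\|\theta\|$. ∎

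### A.2 Proof of the smoothing estimate (5.5)

The argument is a discrete Bernstein estimate. Fix $K\ge2R$ and let $u_i=x_i+4\in[0,R]$. Let $\Psi$ be the maximum of $K(x_i-x_j)+u_i^2/2$ over ordered pairs of adjacent sites.

If $\Psi>R^2$, a maximizing pair has $d=x_i-x_j>R^2/(2K)$. Let $a=\max_lh(x_l-x_i)$, over the sites $l$ adjacent to $i$. Then $\dot x_j\ge kd$ and $\dot x_i\le ka+O(1)$, so

$$\dot\Psi\le-k\,[K(d-a)-u_ia]+O(K).$$

If $a\le d/2$, the bracket is at least $Kd/4$. Otherwise $a=x_l-x_i$ for a higher adjacent site $l$, because maximality bounds every push by $\varepsilon d$. Comparison with the pair $(l,i)$ then shows that the bracket is at least $a^2/2\ge d^2/8$.

Thus $\dot\Psi\le-c(K)k+O(K)$ with $c(K)>0$ whenever $\Psi>R^2$. For large $k$ we obtain $\Psi\le R^2$, and hence $D_i\le R^2/K$, for all $t\ge\eta$. Since $K$ is arbitrary, (5.5) follows. ∎

### A.3 Proof of Lemma 6

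At $u=0$ and $|f|=1$, the leading block has velocity below $3\varepsilon\le1$, and the trailing block has velocity at least $1$. By upper semicontinuity and homogeneity, there are $c,C>0$ such that the trailing block is faster by at least $c|f|$ whenever $|f|\ge C|u|$.

The difference of the two velocities is an upper semicontinuous interval-valued function of $f$, so it has the intermediate value property. Balanced values therefore exist, and outside $I(u)$ the flow $f$ moves strictly toward $I(u)$. The balanced set is bounded by $C|u|$ and has a closed graph. Hence $I$ and the merged law are upper semicontinuous. The merged law is homogeneous, and it is nonempty because it contains the common velocities at balanced flows.

Given a state of the split system, let $X$ be the merged state with block position $\max(X_1,X_2)$. The external inputs are $O(\|X\|+|f|/K)$. For a suitable $C'$ and large $K$, on the boundary of the region $|f|\le C'\|X\|$ we have $\frac d{dt}|f|\le-cK|f|$, while $\frac d{dt}\|X\|=O(\|X\|)$. Nonsynchronous solutions starting in this region thus lie in its interior for $t>0$. As the new cone, take the states in this region with $X\in\mathcal C$.

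Normalize $\|X(0)\|=1$ and let $K\to\infty$. The trajectories $X$ are uniformly Lipschitz on $[0,\tau]$, so a subsequence converges, with continuous limiting inputs $u(t)$.

Fix $t>0$ and $r>0$. On a short interval around $t$, and for large $K$, the bounded variable $f$ moves toward $I(u(t))$ at a speed of order $K$ whenever it is more than $r$ away. It is therefore within $r$ of $I(u(t))$ on a smaller interval around $t$.

The velocity of $\max(X_1,X_2)$ is that of the leading block. Letting $r\to0$ shows that the limiting velocity lies, almost everywhere, in the convex hull that defines the merged law. It is also at least $\max u$, since $X_1$ and $X_2$ have the same limit. The limit thus solves the merged system. The spread of the split state is $(1+O(1/K))\|X\|$, so the compactness principle completes the proof. ∎
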